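# Worst-case limits of the adaptive Nesterov momentum method for linear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin's adaptive Nesterov momentum method combines a minimal error step-size, having a factor $\mu_0$ and an upper bound $\mu_1$, with an explicit momentum formula truncated at user-defined caps. We study it for linear problems in Hilbert spaces with the quadratic penalty. For every compact operator of infinite rank, every admissible $\mu_0$ and all sufficiently large $\mu_1$, we prove that no nondecreasing sequence of caps accelerates the method in order. Along a sequence of noise levels, its worst-case stopping index on each Hölder source set is at least of the Landweber order, even with no cap at all. We then ask whether the momentum formula can be discarded. For arbitrary momentum coefficients in $[0,\beta]$, $\beta<1$, and finite $\mu_1$, the method is an order optimal regularization method when $\mu_0$ is below a threshold $\mu^*(\beta)\sim c^*(1-\beta)^2$, $c^*\approx3.045$. This threshold is best possible for $\beta>3/4$. With Nesterov's prescribed momentum and any $0<\mu_0<1/2$, the iteration diverges exponentially on a $2\times2$ system.

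Keywords: ill-posed problems, adaptive Nesterov momentum method, minimal error step-size, lower bounds, discrepancy principle

## 1. Introduction

The cost of an iterative regularization method is governed by the number of steps it takes to fit the data to within the noise level. Landweber iteration needs many steps, and momentum is a cheap way of trying to reduce their number. This paper concerns what momentum can guarantee when the step-size is chosen adaptively.

Let $A:X\to Y$ be a nonzero bounded linear operator between real Hilbert spaces, let $y\in\mathrm{Ran}(A)$, and let $x^\dagger$ be the minimum norm solution of
$$Ax=y. \tag{1}$$
The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. Jin [9] proposed an adaptive Nesterov momentum method for nonlinear problems with convex penalties. For (1), the penalty $\|x\|^2/2$ and $x_0=\theta_0=0$, his algorithm 1 is
$$\theta_{k+1}=x_k-\alpha_kA^*r_k,\qquad x_{k+1}=\theta_{k+1}+\beta_k(\theta_{k+1}-\theta_k),\qquad r_k=Ax_k-y^\delta . \tag{2}$$
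It is stopped at the first index $k_\delta$ with $\|r_{k_\delta}\|\le\tau\delta$, where $\tau>1$. The step-size is
$$\alpha_k=\alpha(r_k),\qquad \alpha(r)=\min\Big\{\frac{\mu_0(\|r\|-\delta)\|r\|}{\|A^*r\|^2},\ \mu_1\Big\},\qquad 0<\mu_0<2. \tag{3}$$
With $m_{k+1}=\theta_{k+1}-\theta_k$ and user-defined caps $\hat\beta_k$, the momentum coefficient is
$$\beta_k=\min\{\max\{0,b_k\},\hat\beta_k\},\qquad b_k=\frac{\alpha_k\langle A^*r_k,m_{k+1}\rangle-\tilde\gamma_{k+1}}{\|m_{k+1}\|^2}. \tag{4}$$
Here $\beta_{-1}=0$, $\beta_k=0$ if $m_{k+1}=0$, and
$$\tilde\gamma_{k+1}=-\alpha_k(\|r_k\|-\delta)\|r_k\|+\beta_{k-1}\big(\langle m_k,x_k-x_{k-1}\rangle+\tilde\gamma_k\big).$$

Write $M_\nu=\{(A^*A)^\nu\xi:\|\xi\|\le1\}$ for $\nu\ge0$. The following results are the closest to ours.

- On $M_\nu$, Landweber iteration stops after $O(\delta^{-2/(2\nu+1)})$ steps [2]. Nesterov's method, with a suitable constant step-size and $\beta_k=k/(k+1+\gamma)$, needs only $O(\delta^{-1/(2\nu+1)})$ steps when $\nu>0$ and $\gamma\ge4\nu+1$ [11]; see also [13, 14].
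- The method (2)–(4) is a regularization method if $\sup_k\hat\beta_k<1$ [9, theorem 4.5]. The proof of [9, theorem 3.5] gives $k_\delta=O(\delta^{-2})$ on $M_0$ for all caps. Acceleration is observed numerically in [9], with caps such as $\min\{0.999,(k+1)/(k+2)\}$. Related methods and applications appear in [4, 10, 18].
- Nesterov's prescribed momentum was brought to Landweber-type methods in [8]. Its combination with minimal error steps serves as a benchmark in [9, (6), (55), (56)], where the absence of a convergence theory is pointed out. For the stochastic heavy ball method with Polyak steps, divergence was observed numerically on logistic regression in [15].
- Without momentum, adaptive step-sizes have slow zigzag orbits on two-dimensional quadratics; see [1] for steepest descent and [5] for Polyak steps. The non-acceleration results of [3] concern the heavy ball method with fixed parameters and rely on non-quadratic functions.

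If $\hat\beta_k\le\beta<1$ and $\mu_1<\infty$, it is elementary that the worst-case gain over Landweber iteration is limited to a factor of order $\mu_1/(1-\beta)$; see lemma 4.1(i). This suggests two ways of improving [9]: raise the caps and $\mu_1$, or replace (4) by prescribed momentum. We establish limits for both.

First, let $A$ be compact of infinite rank and let $\mu_1$ be large enough, depending on $A$, $\mu_0$ and $\tau$. For every nondecreasing sequence of caps in $[0,\infty]$, the worst-case stopping index of (2)–(4) on $M_\nu$ is at least $c\,\delta^{-2/(2\nu+1)}$ along a sequence $\delta\to0$. The constant $c$ is independent of the caps and of $\mu_1$ (theorem 3.2 and corollary 3.3). In particular, the bound $O(\delta^{-2})$ of [9] is sharp in this regime.

Second, for arbitrary $\beta_k\in[0,\beta]$ with $\beta<1$ and finite $\mu_1$, the method (2), (3) is order optimal when $\mu_0<\mu^*(\beta)$ (theorem 4.2). It can diverge when $\mu^*(\beta)<\mu_0<1/2$ (theorem 4.3). The same construction shows that the benchmark method of [9] can fail to terminate for each $0<\mu_0<1/2$.

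Both negative results use one device. A component along a large singular value acts as a switch for the step-size (3), and a suitable initial value of this component enforces a prescribed pattern of long and short steps. We find that value by a topological shooting argument of the kind used for covering relations [17]. Chaotic behaviour of gradient methods with adaptive steps is discussed in [16].

The negative results concern the worst case. Their data are specially tuned, and in section 3 they depend on $\delta$. We make no claim about typical data, so there is no conflict with the experiments in [9].

Section 2 develops the switch. Section 3 proves the lower bound, and section 4 treats the method without the momentum formula.

## 2. Preliminaries

We first express the method through its residuals. Put $w_0=0$, $T_0=0$, $\rho_k=A\theta_k-y^\delta$ and
$$w_{k+1}=\alpha_kr_k+\beta_{k-1}w_k,\qquad T_{k+1}=\alpha_k\|r_k\|+\beta_{k-1}T_k. \tag{5}$$
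Induction gives $m_{k+1}=-A^*w_{k+1}$ and $\tilde\gamma_{k+1}=\delta T_{k+1}-\langle w_{k+1},r_k\rangle$. Hence
$$\rho_{k+1}=(I-\alpha_kAA^*)r_k,\quad r_{k+1}=\rho_{k+1}-\beta_kAA^*w_{k+1},\quad b_k=\frac{\langle w_{k+1},\rho_{k+1}\rangle-\delta T_{k+1}}{\|A^*w_{k+1}\|^2}. \tag{6}$$
The residuals do not change if $(A,\mu_1)$ is replaced by $(A/s,s^2\mu_1)$. Multiplying $y^\delta$ and $\delta$ by a common positive factor multiplies all residuals by that factor.

We use the Poincaré–Miranda theorem [12] in the following form. Let $D$ be a continuous map from a product of $N$ compact intervals to $\mathbb R^N$. Suppose that each component $D_i$ is nonnegative on one of the two faces where the $i$th variable is extreme, and nonpositive on the other. Then $D$ has a zero.

Let $u_1,u_2,u_3$ be orthonormal eigenvectors of $AA^*$. By scaling, we take their eigenvalues to be
$$1/\varepsilon,\quad 1,\quad \lambda,\qquad 0<\varepsilon,\lambda<1 .$$
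In section 4 the vector $u_3$ is absent. For data in their span, write $r_k=p_ku_1+r_k'$ with $r_k'\perp u_1$. Then
$$\|A^*r_k\|^2=p_k^2/\varepsilon+\|A^*r_k'\|^2,\qquad \|A^*r_k'\|\le\|r_k'\|.$$
The second equation in (2) says that $\phi_k=\langle\rho_k,u_1\rangle$ satisfies
$$\phi_0=p_0,\qquad \phi_{k+1}=c_k\phi_k+(1-c_k)p_{k+1},\qquad c_k=\frac{\beta_k}{1+\beta_k}\in[0,1). \tag{7}$$
The first equation says that the defect
$$D_k:=f_k-\phi_{k+1},\qquad f_k:=\big(1-\alpha(r_k)/\varepsilon\big)p_k \tag{8}$$
vanishes.

We will treat the $p_k$ as unknowns, define $\phi_k$ by (7), and solve $D_k=0$. Each index is declared either *long* or *short*. For a constant $Z\ge1$ we set
$$I_k=[-\varepsilon^{3/4},\varepsilon^{3/4}]\quad(k\text{ long}),\qquad I_k=(-1)^k[\varepsilon^{1/4},Z]\quad(k\text{ short}).$$

**Lemma 2.1.** *Fix $\mu_0$, $Z$ and $0<m<1$, and let $\mu_1\in[m,\infty]$. Suppose that, for some $Q_k>0$,*
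$$p_k\in Q_kI_k,\qquad mQ_k\le\|r_k'\|\le Q_k,\qquad 0\le\delta\le\|r_k'\|/2,$$
*and that $\|A^*r_k'\|\ge mQ_k$ if $k$ is long. The following hold for small $\varepsilon$, with all constants depending only on $\mu_0,Z,m$.*

*(i) $\alpha(r_k)=\alpha(r_k')+O(\varepsilon^{1/2})$ if $k$ is long, and $\alpha(r_k)=O(\varepsilon^{1/2})$ if $k$ is short. In both cases $f_k=O(\varepsilon^{-1/4})Q_k$.*

*(ii) Suppose also that $|\phi_k|\le ZQ_k$, that $p_{k+1}\in Q_{k+1}I_{k+1}$ with $0<Q_{k+1}\le Q_k/m$, and, if $k$ is short, that*
$$c_k\le1-\mu_0\Big(1+\frac1{Z^2}-\frac{\delta}{ZQ_k}\Big)-m. \tag{9}$$
*Then $p_kD_k<0$ at both endpoints of a long interval and at the inner endpoint $|p_k|=\varepsilon^{1/4}Q_k$ of a short one. At the outer endpoint $|p_k|=ZQ_k$ of a short interval, $p_kD_k>0$.*

*Proof.* By scaling we may take $Q_k=1$.

If $k$ is long, then $\|r_k\|=\|r_k'\|+O(\varepsilon^{3/4})$ and $\|A^*r_k\|^2=\|A^*r_k'\|^2+O(\varepsilon^{1/2})$. Moreover, $\min\{\mu_0/2,m\}\le\alpha(r_k')\le\mu_0/m^2$. This gives (i), and $f_k\,\mathrm{sign}\,p_k\le-c\varepsilon^{-1/4}$ at the endpoints, for some $c>0$.

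If $k$ is short, the first term in (3) is at most $\mu_0\varepsilon(1+p_k^{-2})=O(\varepsilon^{1/2})$, so the bound $\mu_1$ is inactive. Also $|f_k|\le|p_k|+\mu_0(|p_k|+1/|p_k|)$, which completes (i). At the inner endpoint,
$$\frac{\alpha(r_k)}{\varepsilon}\ge\frac{\mu_0m^2}{2(\varepsilon^{1/2}+\varepsilon)},$$
so again $f_k\,\mathrm{sign}\,p_k\le-c\varepsilon^{-1/4}$.

Since $|\phi_{k+1}|\le Z/m$, the assertions $p_kD_k<0$ follow. For the outer endpoint let $k$ be even, the odd case being symmetric. At $p_k=Z$ we have $\alpha(r_k)/\varepsilon\le\mu_0(Z^2+1-\delta Z)/Z^2$, so $f_k\ge(c_k+m)Z$ by (9). The number $p_{k+1}$ is negative if $k+1$ is short, and at most $\varepsilon^{3/4}/m$ otherwise. Thus $D_k\ge mZ-\varepsilon^{3/4}/m>0$. □

In both cases, $D_k$ has the signs required by the Poincaré–Miranda theorem for the variable $p_k/Q_k$.

## 3. A lower bound for the adaptive method

We arrange the iteration in blocks, each consisting of one long step followed by short ones. During the short steps the iterate moves almost along a line. Either the caps or the formula (4) then remove the momentum before the next long step. As a result, the component along $u_3$ decreases by only $O(\lambda)$ per step.

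Until the proof of theorem 3.2, assume $0<\mu_0<1$. Write $r_k'=q_ku_2+z_ku_3$, and let $W_k,V_k$ be the components of $w_k$ along $u_2,u_3$. Since $\rho_{k+1}-\rho_k=-AA^*w_{k+1}$, the component of $w_{k+1}$ along $u_1$ is $\varepsilon(\phi_k-f_k)$. So (5) and (6) become
$$\begin{aligned}
(W_{k+1},V_{k+1},T_{k+1})&=\alpha_k(q_k,z_k,\|r_k\|)+\beta_{k-1}(W_k,V_k,T_k),\\
b_k&=\frac{\varepsilon(\phi_k-f_k)f_k+W_{k+1}(1-\alpha_k)q_k+V_{k+1}(1-\lambda\alpha_k)z_k-\delta T_{k+1}}{\varepsilon(\phi_k-f_k)^2+W_{k+1}^2+\lambda V_{k+1}^2},\\
q_{k+1}&=(1-\alpha_k)q_k-\beta_kW_{k+1},\\
z_{k+1}&=(1-\lambda\alpha_k)z_k-\lambda\beta_kV_{k+1}.
\end{aligned} \tag{10}$$
We use (10), with (3), (7), (8) and the truncation in (4), also when the $p_k$ are prescribed. We always have $|W_k|,|V_k|\le T_k$. While $z_0,\dots,z_k>\delta$, we have $V_{k+1}>0$, so the denominator is positive and the recursion is continuous.

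Fix the constants
$$\delta=\frac1{4\tau},\quad L=\frac2\delta,\quad \ell=\frac{\mu_0}{8(L+3)},\quad Q=\frac1\ell+2,\quad Z=\frac{2Q}\delta,\quad m=\min\Big\{\frac\ell Q,\frac{\mu_0}{2Z^2}\Big\},$$
and take $Q_k=Q$. Define $\bar\beta$ by
$$\frac{\bar\beta}{1+\bar\beta}=1-\mu_0+\frac{\mu_0}{2Z^2}.$$
Then $\bar\beta>d_0:=1/\mu_0-1$, and (9) holds whenever $\beta_k\le\bar\beta$.

A block will act on $q$ approximately as the map
$$G(q,z,\vartheta)=q-\vartheta\,\frac{R(R-\delta)}q,\qquad R=\sqrt{q^2+z^2},$$
which is odd in $q$. For $1/2\le z\le1$ and $\mu_0\le\vartheta\le1$,
$$G(L,z,\vartheta)\ge\frac\delta2,\qquad G(\ell,z,\vartheta)\le-L-2,\qquad |G(q,z,\vartheta)|\le\frac1\ell\quad(\ell\le|q|\le L). \tag{11}$$
Indeed, $R(R-\delta)\ge1/8$, so $(\delta R-z^2)/q\le G\le q-\mu_0/(8q)$ for $q>0$.

**Lemma 3.1.** *There are positive constants $\zeta,B,C,\varepsilon_0$, depending only on $\mu_0$ and $\tau$, with the following property. For every nondecreasing sequence $\hat\beta_k\in[0,\infty]$ there are integers $0\le n_0<n_1<\cdots$ such that $n_0\le B$, $n_{j+1}-n_j\le B$, $\hat\beta_k\le\bar\beta$ for $k<n_0$, and the following holds.*

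*Declare the $n_j$ long and all other indices short. Let $\varepsilon,\lambda\le\varepsilon_0$, $\mu_1\ge C$, $n=n_j$ and $n'=n_{j+1}$. Suppose that*
$$\ell\le|q_n|\le L,\qquad \tfrac23\le z_n\le1,\qquad V_n\ge0,\qquad \beta_{n-1}T_n\le\zeta,$$
*and that $p_k\in QI_k$ for all $k$. Then $\beta_{n'-1}T_{n'}\le\zeta$. Moreover, for $n\le k<n'$ there is $\vartheta_k\in[\mu_0,1]$ with*
$$\beta_k\le\bar\beta,\qquad 0\le z_k-z_{k+1}\le C\lambda,\qquad |q_{k+1}-G(q_n,z_n,\vartheta_k)|\le\delta/4. \tag{12}$$

*Proof.* Here $o(1)$ refers to $\varepsilon,\lambda\to0$ with $\zeta$ and $B$ fixed, uniformly in all other quantities. Constants in $O(\zeta)$ do not depend on $B$. By (7), $|\phi_k|\le ZQ$. Hence the terms of $b_k$ that carry the factor $\varepsilon$ are $O(\varepsilon^{1/2})$ whenever lemma 2.1(i) applies.

*The long step.* Put $q=q_n$, $z=z_n$ and $a=\mu_0R(R-\delta)/q^2$. Then $\mu_0/2\le a\le1+\ell^{-2}$, and we require $\mu_1\ge1+\ell^{-2}$. Lemma 2.1(i) gives $\alpha_n=a+o(1)$ and
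$$(W,V,T):=(W_{n+1},V_{n+1},T_{n+1})=a(q,z,R)+O(\zeta)+o(1).$$
For small $\zeta$, $|W|$ is bounded below, $T$ is bounded above, and
$$d:=\frac{W(1-a)q+Vz-\delta T}{W^2}=d_0+O(\zeta)+o(1).$$
Note that $(1-a)q-saq=G(q,z,\mu_0(1+s))$. We can therefore fix $\zeta$ so that, for small $\varepsilon$ and $\lambda$,

- $d_0/2\le d\le(d_0+\bar\beta)/2$;
- for each $s\in[0,d]$, the number $(1-a)q-sW$ is within $\delta/8$ of $G(q,z,\vartheta)$ for some $\vartheta\in[\mu_0,1]$.

*The partition.* Let $K_1$ be the number of caps below $\min\{1,\bar\beta\}$ and $K_2$ the number below $\bar\beta$, so $K_1\le K_2\le\infty$. Put $B_1=\lceil\bar\beta\rceil+1$. The integer $B_0$ is chosen at the end of the proof.

- Cut $[0,K_1)$ into an initial segment of length less than $B_0$, followed by blocks of length $B_0$ (type I).
- If $[K_1,K_2)$ has at least $B_1$ elements, cut it into blocks with lengths in $[B_1,2B_1)$ (type II). Otherwise append it to the preceding block, or to the initial segment if there is no such block.
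- Cut $[K_2,\infty)$ into blocks of length two (type III).

The $n_j$ are the first indices of the blocks, and $B=B_0+2B_1$.

*Inside a block.* Put $P_0=1$, $P_{i+1}=\beta_{n+i}P_i$ and $S_i=P_1+\dots+P_i$. We prove (12) by induction on $k=n+i$, together with
$$S_{i+1}\le d+o(1),\qquad q_{n+i+1}=(1-a)q-S_{i+1}W+o(1). \tag{13}$$
The induction hypothesis and (11) give $z_k=z+o(1)$ and $\|r_k'\|\le Q$. Thus the short steps up to $k$ have step-size $o(1)$, and (10) yields
$$(W_{k+1},V_{k+1},T_{k+1})=P_i(W,V,T)+o(1),\qquad b_k=\frac{P_i(d-S_i)+o(1)}{P_i^2+o(1)}, \tag{14}$$
where the denominator is positive.

In a block of type III, (14) gives $\beta_n=d+o(1)$ and then $\beta_{n+1}=o(1)$. In the other blocks the caps are below $\bar\beta$. So $\beta_k\le\bar\beta$ in all cases.

Since $\beta_k\le\max\{0,b_k\}$, (14) implies $P_{i+1}P_i\le P_i(d-S_i)_++o(1)$. The excess $e=(P_{i+1}-(d-S_i)_+)_+$ is at most $\bar\beta P_i$, so $e^2\le\bar\beta eP_i=o(1)$. Therefore
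$$P_{i+1}\le(d-S_i)_++o(1). \tag{15}$$
This proves the first part of (13). The second part and the bound on $z_k-z_{k+1}$ follow from (10) and (14). The choice of $\zeta$ now gives (12).

*The end of a block.* By (14), $\beta_{n'-1}T_{n'}=P_{n'-n}T+o(1)$. For type III we have already seen that $P_2=o(1)$.

For type II, suppose $P_i\ge1$, as holds for $i=0$. If the cap is active, then $P_{i+1}\ge1$. If not, (14) gives $S_{i+1}\ge d-o(1)$. The first alternative cannot occur $\lceil\bar\beta\rceil$ times in succession, because $S_i\le d+o(1)<\bar\beta$. After the second occurs, (15) shows that all later $P$'s in the block are $o(1)$. Hence $P_{n'-n}=o(1)$.

For type I we have $P_1\ge\dots\ge P_{B_0}$, so $P_{B_0}\le\bar\beta/B_0$ and $P_{n'-n}\le\max\{1,\bar\beta\}^{B_1}\bar\beta/B_0$. We choose $B_0$ so large that $P_{n'-n}T\le\zeta/2$. □

**Theorem 3.2.** *Let $0<\mu_0<2$ and $\tau>1$. There is $\kappa=\kappa(\mu_0,\tau)>1$ with the following property. Suppose that $AA^*$ has eigenvalues $\lambda_1,\lambda_2,\lambda_3>0$ with*
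$$\lambda_1\ge\kappa\lambda_2,\qquad \lambda_2\ge\kappa\lambda_3,\qquad \kappa/\lambda_2\le\mu_1\le\infty .$$
*Then, for every nondecreasing sequence $\hat\beta_k\in[0,\infty]$ and every $\delta>0$, there is $y$ in the span of three corresponding eigenvectors such that $\|y\|\le\kappa\delta$ and the method (2)–(4) with $y^\delta=y$ satisfies*
$$k_\delta\ge\frac{\lambda_2}{\kappa\lambda_3}.$$

*Proof.* By scaling we may take $\lambda_2=1$, $\varepsilon=1/\lambda_1$ and $\lambda=\lambda_3$, and we may choose the value of $\delta$. We set $z_0=1$.

*The case $\mu_0<1$.* Take the constants and the partition from lemma 3.1. Let $N=n_J$ be the last $n_j$ not exceeding $1/(3C\lambda)$. The unknowns are
$$p_k\in QI_k\quad(0\le k<N),\qquad \chi_j\in(-1)^j[\ell,L]\quad(0\le j<J),$$
together with $q_0\in[0,L+1]$ if $n_0>0$. Put $p_N=0$ and $\chi_J=(-1)^JL$. Run (10), but at each $n_j$ set $q_{n_j}=\chi_j$. For $n_j>0$, let $q_{n_j}^-$ denote the value computed by (10) before this replacement.

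On the initial segment all steps are short and $\beta_k\le\bar\beta$. There $T_k=o(1)$, $q_k=q_0+o(1)$ and $0\le z_k-z_{k+1}\le C\lambda$. Lemma 3.1 then applies to each block in turn, because $z_k\ge1-Ck\lambda\ge2/3$ for $k\le N$. This holds on the whole box of unknowns, and all computed quantities are continuous on it.

We pair each unknown with a defect.

- With $p_k$ we pair $D_k$. It has the required signs by lemma 2.1(ii), since $\beta_k\le\bar\beta$.
- With $\chi_j$ we pair $q^-_{n_{j+1}}-\chi_{j+1}$. For even $j$, (11) and (12) show that it is positive at $\chi_j=L$ and negative at $\chi_j=\ell$. Odd $j$ is symmetric.
- If $n_0>0$, with $q_0$ we pair $q^-_{n_0}-\chi_0$. It is negative at $q_0=0$ and positive at $q_0=L+1$.

By the Poincaré–Miranda theorem, all defects vanish at some point. There the replacements change nothing and $\phi_{k+1}=f_k$. By induction, the computed sequence is the true residual sequence for $y=-r_0$. We have $\|y\|\le(Z+1)Q$, and $\|r_k\|\ge2/3>\tau\delta$ for $k\le N$. Finally, $N\ge1/(3C\lambda)-B\ge1/(6C\lambda)$ for small $\lambda$.

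*The case $\mu_0\ge1$.* Take $p_0=0$, so that all $p_k$ vanish. If $\beta_{k-1}=0$ and the bound $\mu_1$ is inactive, (6) gives $b_k=1/\mu_0-1\le0$, hence $\beta_k=0$. Thus, for large $\mu_1$ and as long as $\ell\le|q_k|\le L$ and $1/2\le z_k\le1$,
$$q_{k+1}=G(q_k,z_k,\mu_0)+O(\lambda),\qquad 0\le z_k-z_{k+1}=O(\lambda).$$
For $\mu_0=1$, the inequalities (11) remain valid. The preceding argument applies with blocks of length one and with the $\chi_j$ as the only unknowns.

For $\mu_0>1$, choose instead $\delta\le1/(4\tau)$ so small that $g=\mu_0(1-2\delta)-1>0$. Put $\ell=\sqrt g/2$ and $L=(1+\mu_0/\ell)/(2-\mu_0)$. With $t=\mu_0(1-\delta/R)\in[1+g,\mu_0]$ we have
$$|G(q,z,\mu_0)|=(t-1)|q|+tz^2/|q|\in[2\ell,L-1]\qquad(\ell\le|q|\le L).$$
So, starting from $q_0=L$, the bounds $\ell\le|q_k|\le L$ persist while $z_k\ge1/2$. This lasts for at least a constant multiple of $1/\lambda$ steps.

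In each case a sufficiently large $\kappa$ gives the assertion. □

**Corollary 3.3.** *Let $A$ be compact with singular values $s_1\ge s_2\ge\dots>0$, and let $0<\mu_0<2$, $\tau>1$. There are $\bar\mu,c>0$, depending only on $A,\mu_0,\tau$, with the following property. For every $\nu\ge0$ there is a sequence $\delta\to0$ along which the method (2)–(4), with data $y^\delta=Ax^\dagger$, satisfies*
$$\sup_{x^\dagger\in M_\nu}k_\delta\ge c\,\delta^{-2/(2\nu+1)}$$
*for all $\mu_1\in[\bar\mu,\infty]$ and all nondecreasing caps in $[0,\infty]$. If $\inf_js_{j+1}/s_j>0$, this holds for all small $\delta$.*

*Proof.* Take $\lambda_1=s_1^2$, fix a positive eigenvalue $\lambda_2\le\lambda_1/\kappa$, and put $\bar\mu=\kappa/\lambda_2$. For large $j$, apply theorem 3.2 with $\lambda_3=s_j^2$. If $\kappa\delta\le s_j^{2\nu+1}$, the resulting $x^\dagger$ lies in $M_\nu$. The choice $\delta=s_j^{2\nu+1}/\kappa$ gives the first claim with $c=\lambda_2/\kappa^3$. For the second, take the largest $j$ with $\kappa\delta\le s_j^{2\nu+1}$ and decrease $c$. □

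**Remark 3.4.** In [9, remark 3.1] it is shown that two consecutive momentum coefficients cannot both vanish when $\mu_0<1$. Theorem 3.2 shows that this does not force acceleration. By rescaling $A$, the theorem supplies examples for every prescribed $\mu_1$. It says nothing about small $\mu_1\|A\|^2$, where (3) reduces to a constant step-size.

## 4. Convergence analysis without the momentum formula

We now keep (2) and (3) and discard (4).

### 4.1. A scalar recursion

Let $M(h,b)$ be the linear map $(q,v)\mapsto(q^+,v^+)$ given by
$$v^+=b(v-hq),\qquad q^+=(1-h)q+v^+ .$$
At a spectral value $t$ of $AA^*$, the pair $(r_k,r_k-\rho_k)$ evolves under $M(\alpha_kt,\beta_k)$. It starts at a multiple of $\mathbf e=(1,0)$.

Let $0<\beta<1$, $a=1-\beta$ and $\omega=q+\beta v/a$. Under $M(h,\beta)$,
$$\omega^+=\omega-hq/a,\qquad q^+=a\omega^++\beta(1-h)q. \tag{16}$$
Denote by $q_j(h)$ and $\omega_j(h)$ the values of $q$ and $\omega$ at $M(h,\beta)^j\mathbf e$. The Cayley–Hamilton theorem gives
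$$\omega_0=1,\qquad\omega_1=1-h/a,\qquad\omega_{j+1}=(1-h)\big(\omega_j+\beta(\omega_j-\omega_{j-1})\big).$$
We define
$$\mu^*(\beta)=\max\{h\ge0:\ |\omega_j(h)|\le1\text{ for all }j\},\qquad \mu^*(1)=0 .$$
The condition for $j=1$ gives $\mu^*(\beta)\le2(1-\beta)$.

The next lemma is a discrete instance of the method of worst-case switching for planar systems; see [7] and the references there. The constant $c^*$ belongs to the classical stability problem for $\ddot q+\dot q+h(t)q=0$, and we claim no novelty for it.

**Lemma 4.1.** *Let $0<\beta<1$, $h_*=a^2/16$ and $\mu^*=\mu^*(\beta)$.*

*(i) If $0\le h_k\le h_*$ and $0\le\beta_k\le\beta$, the orbit of $\mathbf e$ under the maps $M(h_k,\beta_k)$ satisfies $0<q_{k+1}\le(1-h_k)q_k$ and $1-q_k\le a^{-1}\sum_{j<k}h_j$. Moreover, $\mu^*\ge h_*$.*

*(ii) Let $0<\underline h\le H<\mu^*$. There are $C$ and $\varrho<1$ such that every product of $n$ matrices $M(h,b)$ with $h\in[\underline h,H]$ and $b\in[0,\beta]$ has norm at most $C\varrho^n$.*

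*(iii) For $0<h<1$, we have $h>\mu^*$ if and only if there is a first index $n$ with $q_n(h)\le0$, and $\omega_n(h)<-1$.*

*(iv) $\mu^*(\beta)/(1-\beta)^2\to c^*\approx3.045$ as $\beta\to1$, where $c^*$ is the unique root in $(1/4,\infty)$ of*
$$\Psi(c):=\sqrt c\,\exp\Big(-\frac{\pi-\arctan\sqrt{4c-1}}{\sqrt{4c-1}}\Big)=1 .$$

*Proof.* (i) On the cone $\{q>0,\ -aq/4\le v\le0\}$ we have
$$0\le-v^+\le\tfrac a4\big(1-\tfrac{3a}4\big)q,\qquad \big(1-\tfrac{3a}4\big)q\le q^+\le(1-h_k)q .$$
So the cone is invariant and the first inequality holds. Summing $-v_{j+1}\le\beta(-v_j+h_j)$ and $q_j-q_{j+1}\le h_j-v_{j+1}$ gives the second. Since $0<\omega\le q$ on the cone, $\mu^*\ge h_*$.

(ii) Let $\mathcal K$ be the closed convex hull of the points $\pm M(\mu^*,\beta)^j\mathbf e$, $j\ge0$. On $\mathcal K$ we have $|\omega|\le1$, and (16) gives $|q|\le1$. The first two points of the orbit are linearly independent, so $\mathcal K$ is the unit ball of a norm. It is invariant under $M(\mu^*,\beta)$. The identities
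$$M(0,\beta)(q,v)=\beta(q,v)+a\omega\,\mathbf e,\qquad M(h,0)(q,v)=(1-h)q\,\mathbf e$$
show that it is also invariant under $M(0,\beta)$ and under $M(h,0)$ for $0\le h\le\mu^*$. As $M$ is affine in each argument, all $M(h,b)$ with $0\le h\le\mu^*$ and $0\le b\le\beta$ are nonexpansive in this norm. In particular, $|\omega_j(h)|\le1$ whenever $0\le h\le\mu^*$.

The cone in (i) spans the plane. Hence there is $n$ such that every product of $n$ matrices $M(h_*,b)$, $b\in[0,\beta]$, has norm at most $1/2$. For a fixed small $s>0$, each $h\in[\underline h,H]$ equals $sh_*+(1-s)h'$ with $h'\in[0,\mu^*]$. Expanding a product of $n$ factors accordingly bounds its norm by $1-s^n/2$, which proves (ii).

(iii) Put $d_j=\omega_j-\omega_{j-1}$, $g=h/(1-h)$ and $\mathcal E_j=d_j^2+g\omega_j^2$. For $j\ge1$ we have $d_{j+1}+g\omega_{j+1}=\beta d_j$. Together with $\omega_{j+1}^2-\omega_j^2\le2\omega_{j+1}d_{j+1}$, this gives
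$$\mathcal E_{j+1}\le g\omega_j^2+2\beta d_jd_{j+1}-d_{j+1}^2\le\mathcal E_j .$$
If all $q_j$ are positive, then $\omega_j$ is decreasing by (16) and bounded. Its limit is zero by the recursion, so $h\le\mu^*$.

Otherwise $1=\omega_0>\dots>\omega_n$ and $d_n<0\le d_{n+1}$. Then $\mathcal E_{n+1}\le g\omega_n^2$, so $|\omega_j|\le|\omega_n|$ for all $j\ge n$. Thus $\sup_j|\omega_j|>1$ exactly when $\omega_n<-1$.

(iv) For $h=ca^2$, (16) is a consistent one-step scheme with step $a$ for $\dot\omega=-cq$, $\dot q=\omega-q$, $q(0)=\omega(0)=1$. For $c>1/4$, the solution $q$ has a simple first zero, at which $\omega=-\Psi(c)$. Hence $\omega_n(h)\to-\Psi(c)$ as $a\to0$. Since $\Psi$ increases from $0$ to $\infty$, the claim follows from (iii). □

### 4.2. Regularization below the threshold

The products $\alpha_kt$ can greatly exceed $\mu^*$. However, (3) permits this only when the residual at $t$ is controlled by the residual at smaller spectral values. This allows an induction over spectral bands.

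**Theorem 4.2.** *Let $0<\beta<1$, $0<\mu_0<\mu^*(\beta)$, $0<\mu_1<\infty$ and $\tau>1$. Let $\beta_k\in[0,\beta]$ be arbitrary, possibly depending on the data. Then the method (2), (3) terminates for every $\delta>0$, and $x_{k_\delta}\to x^\dagger$ as $\delta\to0$. If $x^\dagger\in M_\nu$ with $\nu>0$, then*
$$\|x_{k_\delta}-x^\dagger\|=O(\delta^{2\nu/(2\nu+1)}),\qquad k_\delta=O(\delta^{-2/(2\nu+1)}).$$

*Proof.* For $k<k_\delta$ we have
$$\underline\alpha:=\min\Big\{\frac{\mu_0(1-1/\tau)}{\|A\|^2},\mu_1\Big\}\le\alpha_k\le\mu_1,\qquad \alpha_k\|A^*r_k\|^2\le\mu_0(\|r_k\|^2-\tau\delta^2). \tag{17}$$
Choose $\Gamma>1$ with $H=\Gamma^2\mu_0<\mu^*$, and put $t_j=\Gamma^jh_*/\mu_1$. Let $E_0$ and $E_j$, $j\ge1$, be the spectral projections of $AA^*$ for $[0,t_0]$ and $(t_{j-1},t_j]$. Only finitely many are nonzero. Set
$$R_{j,k}=\|E_jr_k\|,\qquad e_k=(R_{0,k}^2-\tau\delta^2)_+^{1/2}.$$

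Fix $j\ge1$. If $\alpha_kt_j>H$, then $\alpha_kt\ge\Gamma\mu_0$ for all $t>t_{j-1}$, and (17) gives
$$(\Gamma-1)R_{j,k}^2\le e_k^2+\sum_{1\le i<j}R_{i,k}^2 .$$
On the $j$th band, write the recursion with the step-size $\min\{\alpha_k,H/t_j\}$ and an additive error. This error vanishes unless $\alpha_kt_j>H$, and it is then $O(R_{j,k})$. Lemma 4.1(ii) therefore gives, for $k\le k_\delta$,
$$R_{j,k}\le C\varrho^k\|r_0\|+C\sum_{l<k}\varrho^{k-l}\Big(e_l+\sum_{1\le i<j}R_{i,l}\Big).$$
Induction over the finitely many bands, with larger $C$ and $\varrho<1$, yields
$$\|(I-E_0)r_k\|\le C\varrho^k\|r_0\|+C\sum_{l<k}\varrho^{k-l}e_l . \tag{18}$$

Write $r_k=\pi_k(AA^*)r_0$, where $\pi_k$ is the residual polynomial. By lemma 4.1(i),
$$0\le\pi_k(t)\le e^{-k\underline\alpha t},\qquad 1-\pi_k(t)\le k\mu_1t/a\qquad(0\le t\le t_0).$$
Let $K$ be the first integer with $\|e^{-K\underline\alpha AA^*}Ax^\dagger\|\le(\sqrt\tau-1)\delta$. Dominated convergence gives $K=o(\delta^{-2})$, and $K=O(\delta^{-2/(2\nu+1)})$ on $M_\nu$. We have $e_k\le\|r_0\|$, and for $k\ge K$ we have $R_{0,k}\le\sqrt\tau\delta$ and $e_k=0$. By (18),
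$$\|r_k\|\le\sqrt\tau\,\delta+C\varrho^{k-K}\|r_0\|\qquad(K\le k\le k_\delta).$$
Hence $k_\delta$ is finite and $k_\delta\le K+O(\log(1/\delta))$.

The error estimate follows the standard pattern [2, 6]. Let $k=k_\delta$, and let $\Pi_t$ be the spectral projection of $A^*A$ for $[0,t]$. The stopping rule gives $\|(I-\Pi_{t_0})(x_k-x^\dagger)\|\le(\tau+1)\delta/\sqrt{t_0}$.

The remaining part of the error is the sum of $-\pi_k(A^*A)\Pi_{t_0}x^\dagger$ and a noise term. The noise term has norm at most
$$\delta\sup_{0<t\le t_0}\frac{1-\pi_k(t)}{\sqrt t}\le\delta\sqrt{k\mu_1/a}.$$
The image of the first term under $A$ has norm at most $R_{0,k}+\delta\le(\tau+1)\delta$. Splitting that term at any $t\in(0,t_0]$, we obtain
$$\|x_{k_\delta}-x^\dagger\|\le\|\Pi_tx^\dagger\|+\frac{2(\tau+1)\delta}{\sqrt t}+\delta\sqrt{k_\delta\mu_1/a}.$$
The choice $t=\delta$ proves convergence. On $M_\nu$ we have $\|\Pi_tx^\dagger\|\le t^\nu$, and $t=\delta^{2/(2\nu+1)}$ gives the rate. □

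### 4.3. Divergence above the threshold

**Theorem 4.3.** *Let $\beta_k\in[0,1]$ be a prescribed sequence with limit $\beta\in(0,1]$. Let $\mu^*(\beta)<\mu_0<1/2$, $0<\mu_1<\infty$ and $\tau>1$. There are an invertible diagonal $2\times2$ matrix $A$ and constants $m,C>0$, $\Gamma>1$ and $0<\delta_0<m/\tau$ with the following property. For each $\delta\in[0,\delta_0]$ there is $y$ with $\|y\|\le C$ such that the method (2), (3) with $y^\delta=y$ satisfies*
$$\|r_k\|\ge m\Gamma^k\qquad\text{for all }k\ge0 .$$
*In particular, it never terminates.*

*Proof.* Each $q_j(h)$ is a nonzero polynomial in $h$. We can therefore choose $h\in(\mu^*(\beta),\mu_0]$ at which none of them vanishes. There is a first $n$ with $q_n(h)<0$. For $\beta<1$ this follows from lemma 4.1(iii), which also gives $\omega_n(h)<-1$. For $\beta=1$ it follows from
$$q_j(h)=\cos^{j-1}\!\varphi\,\cos((j+1)\varphi),\qquad h=\sin^2\varphi . \tag{19}$$

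*A growing cycle.* The second component $v_n$ of $M(h,\beta)^n\mathbf e$ is negative. After $i$ further applications of $M(0,\beta)$, the state is
$$\big(q_n+(\beta+\dots+\beta^i)v_n,\ \beta^iv_n\big).$$
Its first component is negative. As $i\to\infty$ it tends to $\omega_n<-1$ if $\beta<1$, and to $-\infty$ if $\beta=1$. The ratio of the second component to the first tends to zero. The same conclusions hold uniformly for starting vectors $(1,v)$ with $|v|\le v_*$, if $v_*>0$ is small.

For a large fixed $i$, this cycle of $n+i$ steps maps the cone $|v|\le v_*|q|$ into $|v|\le v_*|q|/2$. It multiplies $|q|$ by at least a fixed factor greater than one, and no intermediate $q$ vanishes. By compactness, invariance of the cone, growth and nonvanishing persist under sufficiently small perturbations of all parameters in the cycle.

Choose $K$ so that $\beta_k$ is within this tolerance of $\beta$ for $k\ge K$. Declare the indices below $K$ short, and thereafter repeat the pattern of $n$ long and $i$ short indices. Since $M(0,b)\mathbf e=\mathbf e$ for every $b$, there are $\sigma>0$, $m\in(0,1)$ and $\Gamma>1$ with the following property. If $|h_k-h|\le\sigma$ at long indices and $|h_k|\le\sigma$ at short ones, the orbit of $\mathbf e$ under the maps $M(h_k,\beta_k)$ satisfies
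$$|q_k|\ge m\Gamma^{k-j}|q_j|\quad(j\le k),\qquad |q_{k+1}|\le|q_k|/m . \tag{20}$$

*Realization by the step-size rule.* Take $A=\sqrt{h/\mu_1}\,\mathrm{diag}(\varepsilon^{-1/2},1)$. After the normalization of section 2, $\mu_1$ becomes $h$. As $\mu_0<1/2$, we can choose $Z$ and decrease $m$ so that $m\le h$ and $\mu_0(1+Z^{-2})+m\le1/2$. Then (9) holds, because $c_k\le1/2$.

Given a sequence $\xi_k\in I_k$, start from $(q_0,v_0)=\mathbf e$ and define successively
$$Q_k=\max_{j\le k}|q_j|,\quad p_k=Q_k\xi_k,\quad h_k=\alpha(p_ku_1+q_ku_2),\quad (q_{k+1},v_{k+1})=M(h_k,\beta_k)(q_k,v_k).$$
Suppose $h_0,\dots,h_{k-1}$ are within the tolerance $\sigma$. Then (20) gives $|q_k|\ge mQ_k\ge m$. By lemma 2.1(i), $h_k=h+O(\varepsilon^{1/2}+\delta)$ if $k$ is long, and $h_k=O(\varepsilon^{1/2})$ if $k$ is short. For small $\varepsilon$ and $\delta_0$, induction shows that (20) holds for all $k$ and every choice of $(\xi_k)$.

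Since $Q_k$ is nondecreasing, (7) gives $|\phi_k|\le ZQ_k$, so lemma 2.1(ii) applies. For each $N$, fix the $\xi_k$ with $k\ge N$ and use the Poincaré–Miranda theorem to solve $D_0=\dots=D_{N-1}=0$. Each $D_k$ is continuous on the compact space $\prod_kI_k$, so all the $D_k$ have a common zero. It yields the true residual sequence for $y=-(p_0u_1+u_2)$. We have $\|y\|\le Z+1$, and (20) gives the asserted growth. □

For $\beta>3/4$ we have $\mu^*(\beta)<1/2$, so the bound on $\mu_0$ in theorem 4.2 cannot be increased. Discarding the momentum formula thus shrinks the admissible interval for $\mu_0$ from $(0,2)$ to one of length asymptotic to $c^*(1-\beta)^2$.

**Corollary 4.4.** *Let $\gamma\ge2$, $0<\mu_0<1/2$ and $\tau>1$. Consider the benchmark method [9, (6), (55), (56)] with the quadratic penalty, that is, (2) with*
$$\beta_k=\frac k{k+1+\gamma},\qquad \alpha_k=\min\Big\{\frac{\mu_0\|r_k\|^2}{\|A^*r_k\|^2},\mu_1\Big\}.$$

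*(i) For every $\mu_1\in(0,\infty)$ there are an invertible $2\times2$ matrix $A$ and a fixed $y$ for which the residuals with $y^\delta=y$ grow exponentially. For all small $\delta$, the discrepancy principle is never satisfied.*

*(ii) If $\mu_0\notin\{\sin^2(\pi/(2j)):j\ge3\}$, such a $y\in\mathrm{Ran}(A)$ exists for every compact $A$ of infinite rank and every sufficiently large $\mu_1$.*

*Proof.* This step-size is (3) with $\delta=0$, so (i) is theorem 4.3 with $\beta=1$.

The proof of that theorem uses only two eigenvalues $\lambda_1,\lambda_2$ of $AA^*$. It requires that $\lambda_2/\lambda_1$ be small, that $h=\min\{\mu_0,\mu_1\lambda_2\}$, and that the first nonpositive $q_n(h)$ be nonzero. By (19), the last condition holds for $h=\mu_0$ under the assumption in (ii). Choose $\lambda_1=\|A\|^2$, a sufficiently small eigenvalue $\lambda_2>0$, and any $\mu_1\ge\mu_0/\lambda_2$. □
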